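# FARKAS' LEMMA UNDER A LOCAL CONSTRAINT QUALIFICATION FOR COERCIVE CONVEX INFINITE PROGRAMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Farkas lemma of Dinh, Goberna, López and Son certifies a reverse-convex consequence $f(x)\ge\alpha$ of an infinite convex system by finitely many multipliers. It rests on two global weak\*-closedness assumptions. We replace both by their local counterparts when the problem is coercive, $\alpha$ differs from the optimal value, and the decision space is a suitable Banach space. For countable systems, the suitable spaces are exactly those containing no copy of $c_0$. For arbitrary systems, they include the spaces with the convex point of continuity property and the subspaces of L-embedded spaces, such as $L^1$. A Banach lattice is suitable for arbitrary systems if and only if it contains no copy of $c_0$. The restriction on $\alpha$ can be removed for all such problems exactly when the space is reflexive. No Slater point, compactness or optimal solution is required. Duality and stability theorems follow under the same assumptions.

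## 1. INTRODUCTION

We consider convex programs

$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad f_t(x)\le 0,\ t\in T,\quad x\in C.$$

Here $C$ is a closed convex subset of a real Banach space $X$, the index set $T$ is arbitrary, and $f,f_t:X\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous (l.s.c.). We write $A$ for the solution set of

$$\sigma:=\{f_t(x)\le0,\ t\in T;\ x\in C\}$$

and $v(P)$ for the optimal value. We always assume that $A\cap\operatorname{dom}f\ne\emptyset$. The problem (P) is *coercive* if $\{x\in A\mid f(x)\le\beta\}$ is bounded for every $\beta\in\mathbb R$.

Dinh, Goberna, López and Son [6, Theorem 2] proved, in locally convex spaces, that $f\ge\alpha$ on $A$ if and only if there are $\lambda_t\geq0$, only finitely many of them positive, such that

$$f(x)+\sum_{t\in T}\lambda_tf_t(x)\ge\alpha,\qquad\forall x\in C.\tag{1.1}$$

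They make two assumptions on the characteristic cone $K$ of $\sigma$. The first is that $K$ is weak\*-closed, which is the Farkas-Minkowski (FM) property. The second, called (CC), is that $\operatorname{epi}f^*+\operatorname{cl}K$ is weak\*-closed. They also study a weaker, local property (LFM), which describes the normal cones to $A$, and use it to obtain optimality conditions.

These assumptions have since been relaxed in several ways.

- Weak\*-closedness of $\operatorname{epi}f^*+K$ suffices [8]; that paper also points out the need for $A\cap\operatorname{dom}f\neq\emptyset$. Necessary and sufficient conditions, again global and stated through epigraphs of conjugates, are given in [9] and [7].
- Local conditions give (1.1) when the minimum is attained ([5], [10], [17]).
- Weak compactness assumptions give (1.1) for $\alpha<v(P)$ ([13], [7]).
- Under Slater's condition, certificates involving infinite sums are obtained in [14].

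Our aim is to obtain finite certificates from local information alone, with no attainment or compactness. We use a local condition (LQ) which follows from FM and (CC). It already holds when $\sigma$ is LFM and $f$ is continuous at a feasible point. The main result (Theorem 3) states that, if (LQ) holds and (P) is coercive, then the conclusion of [6, Theorem 2] holds for every $\alpha\ne v(P)$ in each of these cases:

- $T$ is arbitrary, and $X$ has the convex point of continuity property or embeds in an L-embedded space or in a Banach lattice containing no copy of $c_0$;
- $T$ is countable and $X$ contains no copy of $c_0$;
- $T$ and $X$ are arbitrary and $\operatorname{epi}f^*+K$ has an interior point.

In reflexive spaces coercivity gives attainment, so the new content concerns non-reflexive spaces, such as $\ell^1$, $L^1$, spaces of measures and the trace class. Theorem 3 does not contain [6, Theorem 2], which needs no coercivity and allows $\alpha=v(P)$. We show that, under local assumptions, neither restriction can be dropped and $c_0$ must be excluded.

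The proof depends on two theorems about the range of a subdifferential, both with antecedents in Banach space theory. Theorem 1 extends the fact that the norm-attaining functionals span the dual of a space with the Radon-Nikodým property (see [2]). Its use of points of continuity is close to an argument of Borwein, Jiménez-Sevilla and Moreno [4]. The L-embedded and lattice cases need a different argument, and we have not found them in the literature. Theorem 2 is a one-sided version, for extended-valued functions, of a theorem of Fonf ([11], see also [12]): in a space without $c_0$, the norm-attaining unit functionals do not form an increasing countable union of non-norming sets. Producing $c_0$ from a series with bounded subsums is a device that comes from [11] and [18].

Section 2 collects notation and known facts. Section 3 introduces (LQ) and derives an asymptotic Farkas lemma from it. Section 4 proves the two range theorems. Section 5 contains the main result and shows that it is sharp. Section 6 gives the consequences for duality and stability.

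## 2. PRELIMINARIES

Topological notions refer to the norm unless stated otherwise, and $B(v,\rho)$ is a closed ball. We regard $X$ as a subspace of $X^{**}$. The cone of finitely supported non-negative families $(\lambda_t)_{t\in T}$ is $\mathbb R_+^{(T)}$, and sums as in (1.1) run over the support of $\lambda$. For a set $D$, the convex cone generated by $D\cup\{0\}$ is $\operatorname{cone}D$, its indicator function is $\delta_D$, and its normal cone at $a$ is $N_D(a)$. We put

$$K:=\operatorname{cone}\Big\{\bigcup_{t\in T}\operatorname{epi}f_t^*\Big\}+\operatorname{epi}\delta_C^*,\qquad M:=\operatorname{epi}f^*+K.$$

The set $M$ is convex, and $M+(\{0\}\times\mathbb R_+)=M$. By the Young-Fenchel inequality,

$$(v,\beta)\in M\ \Longrightarrow\ \exists\lambda\in\mathbb R_+^{(T)}:\ f(x)+\sum_{t\in T}\lambda_tf_t(x)\ge v(x)-\beta,\quad\forall x\in C.\tag{2.1}$$

In particular $M\subset\operatorname{epi}(f+\delta_A)^*$.

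Let $g$ be a proper l.s.c. convex function on $X$, and write $R(\partial g):=\bigcup_{x}\partial g(x)$. If $g$ is *coercive*, that is, if it has bounded sublevel sets, then there are $c>0$ and $\gamma\in\mathbb R$ with

$$g(x)\ge c\|x\|-\gamma,\qquad\forall x\in X.\tag{2.2}$$

In that case $g^*$ is finite and continuous at $0$.

We use Ekeland's principle, and the subdifferential sum rule and Fenchel duality with a continuous summand. We also use the Brøndsted-Rockafellar theorem: if $g(y)+g^*(w)-w(y)\le\eta$, there are $a\in X$ and $v\in\partial g(a)$ with $\|a-y\|\le\sqrt\eta$ and $\|v-w\|\le\sqrt\eta$. All of these are in [19].

By the Bessaga-Pełczyński theorem [3], if $X$ contains no isomorphic copy of $c_0$ and the finite subsums of $\sum z_k$ form a bounded set, then $\sum z_k$ converges unconditionally.

The space $X$ has the *convex point of continuity property* (CPCP) if every non-empty closed bounded convex set has a point at which its relative weak and norm topologies agree. Spaces with the Radon-Nikodým property have the CPCP.

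The space $X$ is *L-embedded* if $X^{**}=X\oplus X_s$ with $\|x+s\|=\|x\|+\|s\|$ for $x\in X$ and $s\in X_s$. All spaces $L^1(\mu)$ and all preduals of von Neumann algebras are L-embedded [15, Chapter IV].

The next facts follow from [1, Theorems 4.18 and 4.60].

**Lemma 1.** *Let $X$ be a Banach lattice containing no copy of $c_0$. Then:*

(i) *every norm bounded increasing sequence in $X$ converges;*

(ii) *every $\xi\in X^{**}$ can be written as $y+s$, with $y\in X$ and $s$ disjoint from every element of $X$;*

(iii) *for $b\in X_+$ and $\eta>0$ there is $\varphi\in X_+^*$ such that $\|x\|\le\varphi(x)+\eta$ whenever $0\le x\le b$.*

**Definition 1.** *A Banach space belongs to the class $\mathcal G$ if it has the CPCP, or if it is isomorphic to a subspace of an L-embedded space or of a Banach lattice containing no copy of $c_0$.*

## 3. A LOCAL CONSTRAINT QUALIFICATION

For $a\in A$ let $T(a):=\{t\in T\mid f_t(a)=0\}$. Following [6], $\sigma$ is *LFM* if

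$$N_A(a)=N_C(a)+\operatorname{cone}\Big(\bigcup_{t\in T(a)}\partial f_t(a)\Big),\qquad\forall a\in A.$$

The following condition, a form of the basic constraint qualification relative to $f$ (see [5], [10]), also takes the objective into account.

**Definition 2.** *We say that (LQ) holds if, for every $a\in A\cap\operatorname{dom}f$,*

$$\partial(f+\delta_A)(a)\subset\partial f(a)+N_C(a)+\operatorname{cone}\Big(\bigcup_{t\in T(a)}\partial f_t(a)\Big).$$

Thus (LQ) holds when $\sigma$ is LFM and $\partial(f+\delta_A)=\partial f+N_A$. The first property follows from FM [6, Corollary 2]. The second follows from (CC) [6, Lemma 2], and also holds when $f$ is finite and continuous at a point of $A$. Adding a continuous linear functional to $f$ preserves (LQ).

**Lemma 2.** *Let (LQ) hold and put $g:=f+\delta_A$. Then $(v,g^*(v))\in M$ for all $v\in R(\partial g)$.*

*Proof.* Let $v\in\partial g(a)$. Write $v=u+w+\sum_t\lambda_tu_t$, where $u\in\partial f(a)$, $w\in N_C(a)$, $u_t\in\partial f_t(a)$, and $\lambda\in\mathbb R_+^{(T)}$ is supported in $T(a)$. Then $f^*(u)=u(a)-f(a)$, $\delta_C^*(w)=w(a)$ and $f_t^*(u_t)=u_t(a)$. Hence

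$$g^*(v)=v(a)-f(a)=f^*(u)+\delta_C^*(w)+\sum_t\lambda_tf_t^*(u_t).\qquad\square$$

In every Banach space, and without coercivity, (LQ) allows the weak\* closure in the asymptotic Farkas lemma [6, Lemma 4] to be replaced by a norm limit. The argument is the usual one for the density of subgradients.

**Proposition 1.** *If (LQ) holds and $\alpha\in\mathbb R$, the following statements are equivalent:*

(i) *$f(x)\ge\alpha$ is a consequence of $\sigma$;*

(ii) *for each $\varepsilon>0$ there is $v\in B(0,\varepsilon)$ with $(v,-\alpha)\in M$.*

*Moreover, $M$ is norm dense in $\operatorname{epi}(f+\delta_A)^*$.*

*Proof.* [(i) ⇒ (ii)] Put $g:=f+\delta_A$ and $\delta:=\varepsilon/2$. Ekeland's principle, applied to $g+\delta\|\cdot\|$, gives a point $a$ minimizing $g+\delta\|\cdot\|+\delta\|\cdot-a\|$. By the sum rule, there are $v_1,v_2\in B(0,1)$ with $v_1(a)=\|a\|$ and $v:=-\delta(v_1+v_2)\in\partial g(a)$. Then $v(a)\le0$, so $g^*(v)\le-g(a)\le-\alpha$. Lemma 2 gives (ii).

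[(ii) ⇒ (i)] By (2.1), $f(x)\ge\alpha-\varepsilon\|x\|$ on $A$ for all $\varepsilon>0$.

For the last assertion, take $(w,\beta)\in\operatorname{epi}g^*$ and apply the equivalence to $f-w$ with $\alpha=-\beta$. $\square$

A dense convex subset of $\operatorname{epi}g^*$ can miss interior points of $\operatorname{epi}g^*$. To remove the error $v$ from (ii), we need more information about $R(\partial g)$.

## 4. THE RANGE OF THE SUBDIFFERENTIAL

We begin with a lemma on differences of points of a convex set. Part (ii) uses a technique familiar from the theory of L-embedded spaces [15, Section IV.2]. A continuous seminorm $p$ on $X$ extends to the weak\*-l.s.c. seminorm

$$\hat p(\xi):=\sup\{\xi(v)\mid v\in X^*,\ v\le p\},\qquad\xi\in X^{**}.$$

**Lemma 3.** *Let $Z\subset X$ be convex, let $\xi\in X^{**}$ lie in its weak\* closure, and suppose that $r:=\operatorname{dist}(\xi,X)>0$.*

(i) *Every weak neighbourhood of $0$ contains some $u\in Z-Z$ with $\|u\|>r/2$.*

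(ii) *Let $\xi=y+s$ with $y\in X$, and let $p$ be a continuous seminorm such that $\hat p(x+s)=p(x)+\hat p(s)$ for all $x\in X$. Then, given $b\in X$ and $\eta>0$, there is $u\in Z-Z$ with $\|u\|>r/2$ such that, for both signs,*

$$p(b\pm u)\ge p(b)+p(u)-\eta.$$

*Proof.* (i) Take a net $(z_i)$ in $Z$ converging weak\* to $\xi$, and put $u_{ij}:=z_i-z_j$. For every $i$ we have $\liminf_j\|u_{ij}\|\ge\|z_i-\xi\|\ge r$. It suffices to choose first $i$ and then $j$ large enough.

(ii) Put $\tau:=\hat p(s)+\eta/4$ and $U:=\{z\in X\mid p(z-y)<\tau\}$. We claim that $\xi$ lies in the weak\* closure of $Z\cap U$. Otherwise there is a convex weak\* neighbourhood $W$ of $\xi$ such that $Z\cap W$ misses the open convex set $U$. Separation gives $v\le p$ with $v(z-y)\ge\tau$ on $Z\cap W$. Then $s(v)\ge\tau>\hat p(s)$, which is impossible.

We may therefore take the net in $Z\cap U$, so that $p(u_{ij})\le2\hat p(s)+\eta/2$. The assumption on $s$ also holds for $-s$. Using weak\* lower semicontinuity twice, we get

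$$\liminf_i\liminf_jp(b\pm u_{ij})\ge\liminf_ip\big(b\pm(z_i-y)\big)+\hat p(s)\ge p(b)+2\hat p(s).$$

Again choose first $i$ and then $j$ large enough. $\square$

**Theorem 1.** *Let $X\in\mathcal G$, and let $g$ be a coercive proper l.s.c. convex function on $X$. For every $\varepsilon>0$ there is $w\in B(0,\varepsilon)$ such that both $w$ and $-w$ belong to $R(\partial g)$.*

*Proof.* If $X$ is a subspace of a larger space, we can extend $g$ by $+\infty$ and afterwards restrict $w$. The statement is also invariant under isomorphisms. So we may assume that $X$ itself has the CPCP, is L-embedded, or is a Banach lattice without $c_0$. We also assume that $\inf g=0$.

For $d\in X$ put

$$\Phi_d(x,y):=g(x)+g(y)+\varepsilon\|x-y-d\|,\qquad H(d):=\inf_{x,y\in X}\Phi_d(x,y).$$

The function $H$ is convex and $\varepsilon$-Lipschitz, and $H(0)=0$. It is coercive, since (2.2) gives $H(d)\ge\min\{c,\varepsilon\}\|d\|-2\gamma$.

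If some $\Phi_d$ has a minimizer $(x,y)$, the sum rule gives $w\in B(0,\varepsilon)$ with $-w\in\partial g(x)$ and $w\in\partial g(y)$, as required. Suppose, for a contradiction, that no $\Phi_d$ has a minimizer.

*Step 1. For each $d\in X$ there is $\xi_d\in X^{**}\setminus X$ with the following property. For every $\eta>0$, the point $\xi_d$ lies in the weak\* closure of a convex set $Z(d,\eta)\subset X$ such that*

$$H(d+u)\le H(d)+\eta,\qquad\forall u\in Z(d,\eta)-Z(d,\eta).\tag{4.1}$$

Take a minimizing sequence $(x_n,y_n)$ for $\Phi_d$. It is bounded, and we may assume that $g(x_n)$ and $g(y_n)$ converge. Let $(\xi,\zeta)\in X^{**}\times X^{**}$ be a weak\* cluster point. It does not belong to $X\times X$, since it would then minimize $\Phi_d$. Testing with $(x_k,y_l)$ and with $(x_l,y_k)$ gives

$$H(d+x_k-x_l)\le\Phi_d(x_l,y_l)+g(x_k)-g(x_l),$$
$$H(d+y_l-y_k)\le\Phi_d(x_l,y_l)+g(y_k)-g(y_l).$$

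Both right-hand sides tend to $H(d)$ as $k,l\to\infty$. If $\xi\notin X$, put $\xi_d:=\xi$ and $Z(d,\eta):=\operatorname{conv}\{x_k\mid k\ge n\}$ with $n$ large. Otherwise use $\zeta$ and the points $y_k$. The convexity of $H$ gives (4.1).

From now on write $r(d):=\operatorname{dist}(\xi_d,X)>0$.

*Step 2. The case of the CPCP.* Let $d$ be a point of weak-to-norm continuity of $L:=\{H\le1\}$. By Step 1 and Lemma 3(i), there is a weakly null net $(u_i)$ with $\|u_i\|>r(d)/2$, $H(d+u_i)\le2$ and $\limsup_iH(d+u_i)\le1$. This net is bounded. Put $\theta_i:=1/\max\{1,H(d+u_i)\}$, so that $\theta_i\to1$. The points $\theta_i(d+u_i)$ lie in $L$ and converge to $d$ weakly but not in norm, a contradiction.

*Step 3. A sequence for the other two cases.* The sets $D_n:=\{d\mid r(d)\ge1/n\}$, $n\geq1$, cover $X$. We construct points $d_k$, starting from $d_0:=0$, and select a positive integer $n_k$ at each stage $k\ge1$.

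Let $m(n,k)$ be the number of stages before $k$ at which $n$ was selected. Let $n_k$ be the least $n$ such that

$$\operatorname{dist}(d_{k-1},D_n)<2^{-n-m(n,k)}.\tag{4.2}$$

Choose $d_k'\in D_{n_k}$ with $\|d_k'-d_{k-1}\|<2^{-n_k-m(n_k,k)}$. Put $d_k:=d_k'+u_k$, where $u_k$ is given by Lemma 3(ii) with $\xi=\xi_{d_k'}$, $Z=Z(d_k',2^{-k})$ and $\eta=2^{-k}$. The choices of $p$ and $b$ are made below. For any such choices,

$$\|u_k\|>\frac1{2n_k},\qquad\sum_k\|d_k'-d_{k-1}\|\le\sum_{n\ge1}\sum_{m\ge0}2^{-n-m}=2,\qquad H(d_k)\le2\varepsilon+1.$$

Hence $(d_k)$ is bounded, and so are the sums $S_k:=u_1+\dots+u_k$. We choose $p$ and $b$ so that $(S_k)$ converges.

If $X$ is L-embedded, use the decomposition $X^{**}=X\oplus X_s$, and take $p=\|\cdot\|$ and $b=S_{k-1}$. Then $\|u_k\|\le\|S_k\|-\|S_{k-1}\|+2^{-k}$, so $\sum\|u_k\|<\infty$.

If $X$ is a lattice, take $b=b_k:=\sum_{i<k}|u_i|$ and $p(x):=\varphi(|x|)$, with $\varphi$ given by Lemma 1(iii) for $b_k$ and $2^{-k}$. Here $\{v\mid v\le p\}=[-\varphi,\varphi]$, so $\hat p(\zeta)=|\zeta|(\varphi)$. The decomposition in Lemma 1(ii) therefore satisfies the assumption of Lemma 3(ii). Add the two inequalities of that lemma and use the identity

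$$|b+u|+|b-u|=2\big(b+|u|-b\wedge|u|\big).$$

This gives $\varphi(b_k\wedge|u_k|)\le2^{-k}$, and hence $\|b_k\wedge|u_k|\|\le2^{1-k}$. Moreover,

$$0\le|S_{k-1}|+|u_k|-|S_k|\le2\big(|S_{k-1}|\wedge|u_k|\big)\le2\big(b_k\wedge|u_k|\big).$$

Summing, we obtain $\|b_{k+1}\|\le\|S_k\|+4$. By Lemma 1(i), $\sum|u_k|$ converges, and so does $\sum u_k$.

*Step 4. The contradiction.* In both cases $d_k$ converges to some $d$, and $u_k\to0$. It follows that $n_k\to\infty$. Choose $N$ with $d\in D_N$. The number $m(N,k)$ is eventually constant, while $\operatorname{dist}(d_{k-1},D_N)\to0$. Thus (4.2) holds with $n=N$ for all large $k$. This forces $n_k\le N$, a contradiction. $\square$

Applying the theorem to the indicator function of the unit ball minus a linear functional gives the following.

**Corollary 1.** *If $X\in\mathcal G$, then, for every equivalent norm on $X$, each element of $X^*$ is the sum of two norm-attaining functionals.*

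This applies to $L^1[0,1]$, which fails the Radon-Nikodým property. The second range theorem has a weaker conclusion than Theorem 1, but it holds in every space without $c_0$.

**Theorem 2.** *Suppose that $X$ contains no copy of $c_0$, and let $g$ be a coercive proper l.s.c. convex function on $X$. If $R(\partial g)$ is covered by an increasing sequence of weak\*-closed convex sets $E_j\subset X^*$, then some $E_j$ has non-empty interior.*

*Proof.* Suppose that every $E_j$ has empty interior. Let $c$ be as in (2.2).

A *state of level* $j\ge1$ is a triple $(a,v,\rho)$, labelled with $j$, such that

$$v\in\partial g(a),\qquad0<\rho\le c2^{-j},\qquad B(v,2\rho)\subset B(0,c/2).$$

To each state we attach a function $e:X\to\mathbb R$, defined by

$$\begin{aligned}\rho\,e(x)&:=\inf_{y\in X}\{g(y)-v(y)+g^*(v)+\rho\|x-y\|\}\\&\phantom{:}=\max_{w\in B(v,\rho)}\{(w-v)(x)-g^*(w)+g^*(v)\}.\end{aligned}\tag{4.3}$$

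The second equality is Fenchel duality. The function $e$ is non-negative and $1$-Lipschitz, and $e(a)=0$. Since $g^*$ is bounded below on $B(0,c/2)$, (2.2) shows that one bounded subset of $X$ contains the sets $\{e<1\}$ of all states. States of level $1$ exist by the Brøndsted-Rockafellar theorem.

*Step 1. Raising the level.* Let $(a,v,\rho)$ have level $j$, and let $z\in X$ satisfy

$$2^{-j}\le e(a+z)<2^{1-j},\qquad(w-v)(z)<\rho2^{-j}\quad\forall w\in E_j.\tag{4.4}$$

We claim that there is a state $(a',v',\rho')$ of level $j+1$ with

$$\|a'-(a+z)\|<2^{1-j},\qquad B(v',2\rho')\subset B(v,2\rho)\setminus E_j.\tag{4.5}$$

Put $x:=a+z$, and let $w$ attain the maximum in (4.3). Since $w(a)-g^*(w)\le g(a)=v(a)-g^*(v)$, we have $(w-v)(z)\ge\rho e(x)\ge\rho2^{-j}$. Hence $w\notin E_j$.

Let $(y_n)$ be a minimizing sequence in (4.3). Subtracting the two expressions there gives

$$\big[g(y_n)+g^*(w)-w(y_n)\big]+\big[\rho\|x-y_n\|-(w-v)(x-y_n)\big]\to0.$$

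Both brackets are non-negative, so the first tends to $0$. Also $\limsup_n\|x-y_n\|\le e(x)<2^{1-j}$. For large $n$, the Brøndsted-Rockafellar theorem gives $v'\in\partial g(a')$ such that $\|a'-x\|<2^{1-j}$ and $v'$ lies in the open set $(\operatorname{int}B(v,2\rho))\setminus E_j$. A small $\rho'$ gives (4.5).

*Step 2. Common directions.* Given $v_1,\dots,v_n\in R(\partial g)$, an integer $J$ and $\eta>0$, we claim that there is a unit vector $z\in X$ with

$$(w-v_i)(z)\le\eta,\qquad\forall w\in E_J,\ i=1,\dots,n.$$

Choose $m\ge J$ such that $E_m$ contains all the $v_i$, and let $\bar v$ be their mean. Some point within $\eta/n$ of $\bar v$ lies outside $E_m$. Weak\* separation gives a unit vector $z$ with $w(z)\le\bar v(z)+\eta/n$ for all $w\in E_m$. Then

$$v_i(z)=n\bar v(z)-\sum_{l\ne i}v_l(z)\ge\bar v(z)-(n-1)\eta/n,$$

and the claim follows.

*Step 3. The construction.* We define vectors $z_1,z_2,\dots$, and we assign to each finite set $F\subset\mathbb N$ a state and a vector $z(F)$. If that state is $(a,v,\rho)$, of level $j$, we write $x(F):=a+z(F)$ and require that $e(x(F))<2^{-j}$.

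Assign to $\emptyset$ any state of level $1$, with $z(\emptyset):=0$. Suppose that all subsets of $\{1,\dots,k-1\}$ have been treated, and let $J_k$ be the largest of their levels. By Step 2 we can choose $z_k$ with $\|z_k\|=2^{-J_k}$ such that each of their states $(a,v,\rho)$, of level $j$, satisfies

$$(w-v)(z_k)\le2^{-k}\rho2^{-j},\qquad\forall w\in E_j.\tag{4.6}$$

For each $F\subset\{1,\dots,k-1\}$, with state $(a,v,\rho)$ of level $j$, put $z:=z(F)+z_k$.

- If $e(a+z)<2^{-j}$, give $F\cup\{k\}$ the state of $F$, and put $z(F\cup\{k\}):=z$.
- Otherwise, give $F\cup\{k\}$ a state provided by Step 1, and put $z(F\cup\{k\}):=0$.

Step 1 does apply in the second case. Indeed, $e(a+z)<2^{-j}+\|z_k\|\le2^{1-j}$. Also, $z$ is a sum of finitely many distinct terms $z_i$, all chosen after the state was created, so (4.6) gives the second part of (4.4).

Each increase of level from $j$ to $j+1$ causes a correction of norm less than $2^{1-j}$. Therefore

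$$\Big\|x(F)-x(\emptyset)-\sum_{i\in F}z_i\Big\|\le2.$$

The points $x(F)$ form a bounded set, so the finite subsums of $\sum z_k$ are bounded. By the Bessaga-Pełczyński theorem, $\sum z_k$ converges unconditionally. In particular, $J_k\to\infty$.

*Step 4. For each $I\subset\mathbb N$, the levels of the sets $I_k:=I\cap\{1,\dots,k\}$ are bounded.* Otherwise these sets pass through states $(a_j,v_j,\rho_j)$ of every level $j$. The sequence $x(I_k)$ converges, because $\sum_{i\in I}z_i$ converges and the corrections are summable. Its subsequence $(a_j)$ thus has a limit $a$.

By (4.5), the closed balls $B(v_j,2\rho_j)$ decrease to a point $v$ lying outside every $E_j$. The graph of $\partial g$ is norm closed, so $v\in\partial g(a)$. This contradicts the covering assumption.

*Step 5. The contradiction.* Since $J_k\to\infty$, there are finite sets $F_n$ whose levels tend to infinity. Passing to a subsequence, we may assume that $F_n\to I$ in $\{0,1\}^{\mathbb N}$. By Step 4, the level of $I_k$ is eventually equal to some $j$.

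Fix $k$ so large that $I_k$ has level $j$ and all finite subsums of $\sum_{i>k}z_i$ have norm less than $2^{-j-1}$. For large $n$ we have $F_n\cap\{1,\dots,k\}=I_k$. Add the remaining elements of $F_n$ in increasing order. If a state $(a,v,\rho)$ of level $j+1$ is created, then at every later addition $e(a+z)\le\|z\|<2^{-j-1}$, so that state is kept. Hence $F_n$ has level at most $j+1$ for all large $n$, a contradiction. $\square$

## 5. EXTENDED FARKAS LEMMA

We can now prove the main result.

**Theorem 3.** *Assume that (LQ) holds, that (P) is coercive, and that one of the following conditions is satisfied:*

(a) *$X\in\mathcal G$;*

(b) *$X$ contains no copy of $c_0$, and $K$ is a countable union of weak\*-closed convex sets (as it is when $T$ is countable or $\sigma$ is FM);*

(c) *$\operatorname{epi}f^*+K$ has non-empty interior (as it does when $C$ is bounded or $f$ is coercive on $X$).*

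*Then, for every real $\alpha\ne v(P)$, the following statements are equivalent:*

(i) *$f(x)\ge\alpha$ is a consequence of $\sigma$;*

(ii) *$(0,-\alpha)\in\operatorname{epi}f^*+K$;*

(iii) *(1.1) holds for some $\lambda\in\mathbb R_+^{(T)}$.*

*Proof.* The implication [(ii) ⇒ (iii)] is (2.1), and [(iii) ⇒ (i)] is immediate.

[(i) ⇒ (ii)] Put $g:=f+\delta_A$. Since $\alpha<v(P)=-g^*(0)$ and $g^*$ is continuous at $0$, the point $(0,-\alpha)$ is interior to $\operatorname{epi}g^*$. Choose $\varepsilon>0$ with $g^*<-\alpha$ on $B(0,\varepsilon)$.

In case (a), take $w$ from Theorem 1. By Lemma 2, both $(w,-\alpha)$ and $(-w,-\alpha)$ belong to $M$. So does their midpoint $(0,-\alpha)$.

In case (c), the convex set $M$ has the same interior as its norm closure. That closure is $\operatorname{epi}g^*$ by Proposition 1, so (ii) holds. If $C$ is bounded or $f$ is coercive, then $\operatorname{epi}\delta_C^*$ or $\operatorname{epi}f^*$ has an interior point, and hence so does $M$.

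In case (b), intersecting with balls shows that $K$ and $\operatorname{epi}f^*$ are countable unions of weak\*-compact convex sets. The same is then true of $M$. Taking convex hulls of finite unions, we write $M=\bigcup_jM_j$, where the sets $M_j$ are increasing, convex and weak\*-compact.

By Lemma 2, the projections $E_j$ of the sets $M_j$ onto $X^*$ cover $R(\partial g)$. By Theorem 2, some $E_j$ has an interior point. If $\beta$ bounds the last coordinate on $M_j$, then $E_j\times[\beta,+\infty[\ \subset M$. So case (c) applies.

Finally, if $T$ is countable, then $K$ is generated by countably many weak\*-compact convex sets $Q_1,Q_2,\dots$. It is therefore the union of the weak\*-compact convex sets $m\operatorname{conv}(\{0\}\cup Q_1\cup\dots\cup Q_m)$. $\square$

In case (a), the proof yields a certificate $\lambda$ that is the average of two Karush-Kuhn-Tucker multipliers, one for the objective $f+w$ and one for $f-w$.

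The following example satisfies the assumptions of Theorem 3 although the closedness and compactness conditions fail.

**Example 1.** Let $X=C=L^1[0,1]$, with an equivalent norm whose dual norm is strictly convex. Let $T$ be the set of norm-attaining unit functionals, let $f_t(x)=t(x)-1$, and let $f\in X^*$. By the Hahn-Banach theorem, $A$ is the unit ball and $\sigma$ is LFM. Thus Theorem 3(a) applies.

By James' theorem there is a unit functional $v\notin T$. Strict convexity gives $(v,1)\notin K$, whereas $(v,1)\in\operatorname{epi}\delta_A^*=\operatorname{cl}K$. So neither $K$ nor its translate $\operatorname{epi}f^*+K$ is closed. Every Lagrangian is affine, so none is weakly inf-locally compact.

Neither (LQ) nor coercivity can be omitted from Theorem 3.

**Example 2.** Let $X=\ell^1$, $C=\{x\ge0\mid\sum_nx_n\le1\}$, $f(x)=-\sum_nx_n$, and $f_n(x)=x_n$ for $n\in\mathbb N$. The problem is coercive, and (a), (b) and (c) all hold. We have $A=\{0\}$ and $v(P)=0$. However, every Lagrangian equals $-1$ at some unit coordinate vector.

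**Example 3.** Let $X=C=\mathbb R^2$, $f(x)=x_1$, and $f_t(x)=2-tx_1-x_2/t$ for $t>0$. The constraints describe all the tangents to a branch of a hyperbola, so $\sigma$ is LFM. Here $v(P)=0$, but no Lagrangian is bounded below.

The next theorem shows that the exclusions of $c_0$ and of $\alpha=v(P)$ are exact. Call (P) *locally regular* if it is coercive, $\sigma$ is LFM, and $f$ is real-valued and continuous.

**Theorem 4.** *Let $X$ be a Banach space, and let (i)–(iii) be as in Theorem 3.*

(1) *Statements (i)–(iii) are equivalent for all locally regular problems on $X$ with countable $T$ and all $\alpha\ne v(P)$ if and only if $X$ contains no copy of $c_0$.*

(2) *If $X$ is a Banach lattice, assertion (1) also holds with arbitrary $T$ in place of countable $T$.*

(3) *Statements (i)–(iii) are equivalent for all locally regular problems on $X$ and all $\alpha\in\mathbb R$ if and only if $X$ is reflexive. The same is true if only countable $T$ are allowed.*

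*Proof.* (1) and (2). Sufficiency follows from Theorem 3.

For necessity, let $C$ be a subspace of $X$ isomorphic to $c_0$, with corresponding basis $(e_n)$. Extend the coordinate functionals to $e_n^*\in X^*$. Take the constraints $\pm e_n^*(x)-1\le0$, $n\in\mathbb N$, and take $f\in X^*$ with $f(e_n)=2^{-n}$. Then $A$ is bounded and $v(P)=-1$.

Let $a\in A$ and $v\in N_A(a)$. We have $v(e_n)=0$ whenever $|e_n^*(a)|<1$, which is so for all but finitely many $n$. For the other indices, $v(e_n)e_n^*(a)\ge0$. The functional $v-\sum_nv(e_n)e_n^*$ vanishes on $C$, so it lies in $N_C(a)$. Hence $\sigma$ is LFM.

Every Lagrangian has slope $2^{-n}$ along $e_n$ for large $n$. Thus (iii) fails for every $\alpha$.

(3) If $X$ is reflexive, then $g=f+\delta_A$ attains its minimum, so $0\in R(\partial g)$. Lemma 2 gives $(0,-v(P))\in M$, and the equivalence follows.

If $X$ is not reflexive, write $X=Y\oplus\mathbb Re$ with $Y$ a closed hyperplane. By James' theorem, some $\psi\in Y^*$ of norm $1$ does not attain its norm. For $x=y+re$ put $q(x):=1-\psi(y)$, and define

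$$C:=\{y+re\mid\|y\|\le1,\ |r|\le1\},\qquad f(x):=r,\qquad f_n(x):=\frac{2q(x)}n-\frac1{n^2}-r,\quad n\in\mathbb N.$$

On $C$ the function $q$ is positive and has infimum $0$. Hence $r>0$ on $A$. Since $f_n\le q^2-r$, the points of $C$ with $r=q^2$ are feasible. Therefore $v(P)=0$.

Let $a\in A$. Since $f_n\to-r$ uniformly on bounded sets, all but finitely many constraints hold on a common neighbourhood of $a$. A point of $C$ with $r=1$ and $q<1$ satisfies every constraint strictly. The sum rule, applied to $C$ and the finitely many remaining half-spaces, shows that $\sigma$ is LFM.

Suppose that (1.1) holds with $\alpha=0$. Taking $r=0$ and letting $q\to0$ gives $\sum_n\lambda_n/n^2\le0$, so $\lambda=0$. But then (1.1) fails when $r=-1$. $\square$

One case remains open. We do not know whether, for arbitrary $T$, the class $\mathcal G$ in Theorem 3(a) can be replaced by the class of all Banach spaces without $c_0$.

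## 6. DUALITY AND STABILITY

The Lagrange dual of (P) has the value

$$v(D):=\sup_{\lambda\in\mathbb R_+^{(T)}}\inf_{x\in C}L(x,\lambda),\qquad L(x,\lambda):=f(x)+\sum_{t\in T}\lambda_tf_t(x).$$

For $u\in\mathbb R^T$, let $h(u):=\inf\{f(x)\mid x\in C,\ f_t(x)\le u_t,\ t\in T\}$. As in [6], (P) is *inf-stable* if $h(0)$ is finite and $h$ is l.s.c. at $0$ for the product topology.

**Theorem 5.** *Assume that (LQ) holds, that (P) is coercive, and that one of (a), (b), (c) in Theorem 3 is satisfied. Then $v(D)=v(P)\in\mathbb R$, and (P) is inf-stable.*

*Proof.* By (2.2), $v(P)$ is finite. For each $\alpha<v(P)$, Theorem 3 gives $\lambda$ satisfying (1.1). Hence $v(D)\ge\alpha$, and $h(u)\ge\alpha-\sum_t\lambda_tu_t$ for all $u\in\mathbb R^T$. The last expression is continuous in $u$, so $\liminf_{u\to0}h(u)\ge\alpha$. Let $\alpha\uparrow v(P)$ and use weak duality. $\square$

When coercivity holds only after a linear perturbation, we obtain a limiting Lagrangian formula of the type known in $\mathbb R^n$ [16].

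**Corollary 2.** *Assume that (LQ) and one of (a), (b), (c) hold, that $v(P)$ is finite, and that $f-w+\delta_A$ is coercive for some $w\in X^*$. Then*

$$v(P)=\lim_{\theta\downarrow0}\ \sup_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in C}\{L(x,\lambda)-\theta w(x)\}.$$

*Proof.* Put $g:=f+\delta_A$. For $0<\theta<1$, the function $g-\theta w=(1-\theta)g+\theta(g-w)$ is coercive. Conditions (LQ), (a), (b) and (c) are unaffected by linear perturbations of $f$. By Theorem 5, the supremum equals $-g^*(\theta w)$. The l.s.c. convex function $g^*$ is finite on the segment $[0,w]$, so its restriction to that segment is continuous. The limit is therefore $-g^*(0)=v(P)$. $\square$
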